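# When a Very Risk-Averse Log Mean-Variance Investor Holds Twice the Kelly Portfolio on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the time-consistent mean-variance policy for log returns of Dai, Jin, Kou, and Xu leaves the stock market as risk aversion $\gamma$ grows. We consider unconstrained incomplete markets with constant interest rate and volatility, whose market price of risk is a stationary Gaussian moving average with an integrable kernel. Let $G$ be the Laplace transform of the response of returns to their own shock. Suppose that $\gamma\to\infty$, that the horizon $\tau$ satisfies $\ln\gamma/(2\tau)\to\alpha$, and that $G$ has no zero with real part $\alpha$. Then the policy has an explicit limit, whose mean is zero if $G(\alpha)>0$ and exactly twice the mean Kelly holding if $G(\alpha)<0$. Whenever this limit is not cash, the policy becomes arbitrarily worse than cash by the investor's own criterion. For a fixed horizon and a square-integrable, possibly non-Gaussian, market price of risk driven by one partially correlated shock, the policy tends to cash if and only if the minimal martingale measure exists.

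*Key words:* time consistency, high risk aversion, Kelly portfolio, Wiener-Hopf factorization, minimal martingale measure

---

## 1. Introduction

Dai, Jin, Kou, and Xu [8] (hereafter DJKX) apply the mean-variance criterion to portfolio log returns (the log-MV criterion). Their time-consistent policy respects three rules of conventional investment wisdom, concerning wealth, horizon, and short sales. In their calibration it is also close to the optimal policy for constant relative risk aversion (CRRA). They propose to elicit the preference parameter $\gamma$ in a fictitious market with constant coefficients and then to use it in the actual market.

This proposal relies on a fourth rule: a sufficiently conservative investor should be told to take almost no risk, whatever her horizon. DJKX let the horizon grow for fixed $\gamma$ in their equation (30), and let $\gamma$ grow for a fixed horizon in their footnote 12. We ask what happens when both are large, and in which markets the fourth rule holds.

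For stationary Gaussian markets (Assumption A below), the answer is given by one function $G$, the Laplace transform of the response of returns to their own shock. We make four contributions.

(1) We solve the long-horizon problem in all such markets, Markovian or not. The mean stock holding equals the mean Kelly (log-optimal) holding multiplied by
$$1-\frac{\gamma G(0)}{\sqrt{\gamma^2G(0)^2+2\gamma+1}}.$$
If $G(0)<0$, this multiple increases with risk aversion from one to two; see Section 3.

(2) Our main result is the joint limit $\gamma\to\infty$, $\ln\gamma/(2\tau)\to\alpha$, where $\tau$ is the remaining horizon and $\alpha$ is not the real part of a zero of $G$. The limiting policy is the Blaschke product of the zeros to the right of $\alpha$, applied to the investor's forecasts. Its mean is $1-\operatorname{sgn}G(\alpha)$ times the mean Kelly holding; see Section 4.1.

(3) If there is at least one such zero, the log-MV value of the policy per unit time tends to $-\infty$, and the CRRA welfare loss tends to 100%; see Section 4.2.

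(4) Without normality, the fourth rule can fail at a fixed horizon. For a square-integrable market price of risk driven by one shock with correlation $0<|\rho|<1$, it holds exactly when the minimal martingale measure exists; see Section 5.

All results concern the unconstrained equilibrium constructed as in DJKX, with a constant interest rate.

### 1.1. Literature Review: General Literature

Wachter [21] shows that an expected utility maximizer in a complete market approaches the bond maturing at her horizon as risk aversion grows. Kim and Omberg [14] solve the CRRA problem with one Gaussian factor. Guasoni and Robertson [12] study long horizons with general Markov factors, and find that long-run optimality can fail at high risk aversion. Abi Jaber, Miller, and Pham [1] solve the pre-committed Markowitz problem in Gaussian Volterra markets by operator formulas. Theorem 1 is an analogue of their formulas and serves as our starting point.

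Our tools are classical: the factorizations of Krein [15] and Gohberg and Krein [10], and the finite-section argument of Baxter [3]. Zeros in the right half-plane describe non-fundamental shocks in econometrics (Lippi and Reichlin [17]). Their reflection is familiar from limits of infinite-horizon linear regulators (Kwakernaak and Sivan [16]), and their parity governs undershoot in step responses (Vidyasagar [20]). The scale $\ln\gamma$ reflects the exponentially small singular values of truncated Toeplitz operators (Böttcher and Silbermann [5]). Section 5 uses the minimal martingale measure of Föllmer and Schweizer [9], which need not exist in an arbitrage-free market (Schachermayer [18]), and an explosion argument of the kind used by Sin [19].

### 1.2. Literature Review: Dynamic Mean-Variance Analysis

Basak and Chabakauri [2] obtain the time-consistent policy for terminal wealth. It is proportional to $1/\gamma$, so it vanishes at every fixed horizon at which it is defined. Bensoussan, Wong, and Yam [4] show that a time-consistent investor can gain from a constraint. Han and Wong [13] extend the log-MV solution to Volterra Heston models, and Cao, Liang, Wang, and Yu [7] study a utility-variance version with bounded coefficients.

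For one Ornstein-Uhlenbeck factor, our limits can be checked against the closed form in DJKX. To our knowledge, the factor two and the sign rule have not been noticed even in that case. Table 1 locates our results.

**Table 1. Related results**

| | Criterion | Market | Regime |
|---|---|---|---|
| Wachter [21] | expected utility | complete | high risk aversion |
| Guasoni and Robertson [12] | CRRA | Markov factors | long horizon |
| Abi Jaber et al. [1] | pre-committed MV | Volterra | fixed horizon |
| Han and Wong [13] | log-MV, among others | Volterra Heston | fixed horizon |
| DJKX [8] | log-MV | closed forms for one factor | each limit separately |
| This paper | log-MV | stationary Gaussian | joint limit |

Section 2 sets up the model. Sections 3 and 4 treat Gaussian markets, Section 5 drops normality, and Section 6 concludes. The Supplement contains the case of several stocks and all proofs.

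## 2. Log Mean-Variance Criterion

### 2.1. Problem Setting

Cash earns a constant rate $r$, and the stock follows
$$dS_t/S_t=(r+\sigma_t\theta_t)\,dt+\sigma_t\,dB_t,\qquad dB_t=\rho\,dB^X_t+\sqrt{1-|\rho|^2}\,dB^\perp_t .$$
Here $B^X$ is a $K$-dimensional Brownian motion, $B^\perp$ is an independent Brownian motion, and $\rho$ is a constant row vector with $|\rho|<1$. The market price of risk $\theta$ is progressive for the filtration $(\mathcal G_t)$ generated by the increments of $B^X$. We write $\mathbb E_t$ for conditioning on all information at time $t$.

We describe a policy by $u_t=\sigma_t\pi_t$, where $\pi_t$ is the fraction of wealth in the stock, and we require $\mathbb E\int_0^Tu_t^2dt<\infty$. Log wealth satisfies
$$dR_t=\big(r+\theta_tu_t-\tfrac12u_t^2\big)dt+u_t\,dB_t .$$
The Kelly policy is $u=\theta$. For $\gamma>0$, the log-MV criterion is
$$J_t(u)=\mathbb E_t[R_T-R_t]-\tfrac\gamma2\operatorname{Var}_t(R_T).$$

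**Definition 1.** Let $u^{\Delta,v}$ equal a constant $v$ on $[t,t+\Delta)$ and equal $\hat u$ elsewhere. The policy $\hat u$ is an *equilibrium* if, for all $t<T$ and all $v$,
$$\liminf_{\Delta\downarrow0}\frac{J_t(\hat u)-J_t(u^{\Delta,v})}{\Delta}\ge0\quad\text{a.s.}$$

Put
$$k=\frac{\gamma}{1+\gamma},\qquad \varepsilon=\frac{1+2\gamma}{\gamma^2},\qquad\text{so that } k^2=\frac1{1+\varepsilon}.$$
DJKX construct their equilibrium from a backward stochastic differential equation (BSDE):
$$Y_t=\frac12\int_t^T\big(|\theta_s|^2-k^2|\theta_s+\rho Z_s|^2\big)ds-\int_t^TZ_s^\top dB^X_s,\qquad \hat u=(1-k)\theta-k\rho Z.\tag{1}$$
The process $Y$ is the expected remaining log return in excess of cash.

### 2.2. The Response of Returns to Their Own Shock

We impose the following assumption everywhere except in Section 5.

**Assumption A.** The volatility $\sigma>0$ is constant, $B^X$ is two-sided, and
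$$\theta_t=\bar\theta+\int_{-\infty}^th(t-s)\,dB^X_s$$
for a constant $\bar\theta$ and a deterministic row vector $h\in L^1(0,\infty)\cap L^2(0,\infty)$.

This covers any finite number of stationary Ornstein-Uhlenbeck predictors, as well as delayed and rough kernels. Writing $\mathcal L$ for the Laplace transform, define
$$\psi=h\rho^\top,\qquad G(z)=1+\mathcal L\psi(z),\quad \operatorname{Re}z\ge0 .$$
A unit shock to $B$ moves the standardized return by one at once, and changes its expected rate by $\psi(v)$ after a lag $v$. Thus $G(\alpha)$ is the total effect of the shock, discounted at rate $\alpha$. In particular, $G(0)<0$ means that a shock is eventually more than reversed.

We also regard $G$ as the operator $Gf=f+\psi*f$ on $L^2(0,\infty)$, with adjoint $G^*$. The norm of this space is $\|\cdot\|$.

## 3. Portfolio Choices for Gaussian Markets

### 3.1. An Equilibrium Solution

For a horizon $\tau$, let $\phi_\tau$ be the unique minimizer of
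$$\|\phi-\psi\|^2+\varepsilon^{-1}\|G^*\phi\|^2\tag{2}$$
among square-integrable functions vanishing outside $(0,\tau)$. Define
$$u_t^{\gamma,\tau}=(1-k)\theta_t-k\int_0^\tau\phi_\tau(v)\,\mathbb E_t[\theta_{t+v}]\,dv.\tag{3}$$

**Theorem 1.** *Under Assumption A, the BSDE (1) has exactly one solution with $\sup_t\mathbb E e^{c|Z_t|^2}<\infty$ for some $c>0$. The associated policy is $\hat u_t=u_t^{\gamma,T-t}$, and it is an equilibrium.*

The two terms of (3) are the myopic demand and the hedging demand. By uniqueness, (3) agrees with Proposition 2 of DJKX in their one-factor model. We make no claim about equilibria outside this class.

### 3.2. Long-Term Investment

Let $F$ be the spectral factor determined by
$$|F(i\omega)|^2=k^2\big(|G(i\omega)|^2+\varepsilon\big),\qquad\omega\in\mathbb R,$$
where $F-1$ and $1/F-1$ are Laplace transforms of integrable functions. Define $\phi_\infty$ by $1+\mathcal L\phi_\infty=G/F$.

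**Theorem 2.** *Under Assumption A, fix $\gamma>0$.*

*(i) As $\tau\to\infty$, $u_t^{\gamma,\tau}$ converges in mean square to the policy $u_t^{\gamma,\infty}$ given by (3) with $\tau=\infty$.*

*(ii) The mean holding is*
$$\mathbb E u_t^{\gamma,\infty}=\bar\theta\left(1-\frac{\gamma G(0)}{\sqrt{\gamma^2G(0)^2+2\gamma+1}}\right).\tag{4}$$

*(iii) The excess growth rate $a(\gamma)=\lim_{T\to\infty}\mathbb E[R_T-R_0]/T-r$ exists and is nonincreasing in $\gamma$. If $\rho\neq0$, then for every $\gamma$,*
$$a(\gamma)\ge|\rho|^{-2}\sum_{G(z)=0,\ \operatorname{Re}z>0}\operatorname{Re}z ,$$
*where zeros are counted with multiplicity.*

In (4), the whole structure of predictability enters through the single number $G(0)$. Suppose $\bar\theta>0$. The mean holding then lies strictly between zero and twice the mean Kelly holding, so the no-short-sale rule of DJKX holds on average at long horizons in all these markets. As $\gamma$ increases, the ratio to Kelly falls from one to zero if $G(0)>0$, stays at one if $G(0)=0$, and rises from one to two if $G(0)<0$.

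Part (iii) limits what a questionnaire can achieve. If $G$ has a zero in the right half-plane, no answer, however cautious, produces a long-run expected return close to $r$.

## 4. Portfolio Choices for High Risk Aversion

### 4.1. A General Theorem

Fix $\alpha\in[0,\infty]$ such that $G$ has no zero with real part $\alpha$. Only finitely many zeros have real part greater than $\alpha$. List them with multiplicity as $z_1,\dots,z_n$, and define an exponential polynomial $\beta_\alpha$ by
$$1+\mathcal L\beta_\alpha(z)=\Phi(z):=\prod_{j=1}^n\frac{z-z_j}{z+\bar z_j}.$$
For $\alpha=\infty$ we set $n=0$ and $G(\infty)=1$.

**Theorem 3.** *Under Assumption A, let $\gamma\to\infty$ and let $\tau=\tau(\gamma)$ satisfy $\ln\gamma/(2\tau)\to\alpha$. Suppose that $G$ has no zero with real part $\alpha$.*

*(i) In mean square,*
$$u_t^{\gamma,\tau}\longrightarrow u_t^{\alpha}:=-\int_0^\infty\beta_\alpha(v)\,\mathbb E_t[\theta_{t+v}]\,dv .$$
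*The limit is zero if and only if $n=0$.*

*(ii) Its mean is*
$$\mathbb Eu_t^\alpha=\big(1-(-1)^n\big)\bar\theta=\begin{cases}0,&G(\alpha)>0,\\ 2\bar\theta,&G(\alpha)<0.\end{cases}$$

*(iii) If $n\ge1$, its expected excess growth rate satisfies*
$$\mathbb E\big[\theta_tu_t^\alpha-\tfrac12(u_t^\alpha)^2\big]\ge|\rho|^{-2}\sum_{j=1}^n\operatorname{Re}z_j,$$
*with equality when $K=1$.*

A zero $z$ begins to affect the policy when the horizon passes approximately $\ln\gamma/(2\operatorname{Re}z)$. Doubling risk aversion therefore postpones its effect only slightly. Each simple real zero switches the mean holding between zero and twice Kelly. A conjugate pair changes the market timing and leaves the mean unchanged.

To interpret the result, set $k=1$ in (1). The policy becomes a pure hedge, $u=-\rho Z$: the investor holds stock today only to offset the risk in the profits that her later selves will earn. Cash is always such a policy. When $G$ has a zero in the right half-plane, however, the myopic demands of order $1/\gamma$ near maturity call for hedges that grow exponentially as one moves backward in time. The quadratic term in the log return stops this growth. The two possible means, $0$ and $2\bar\theta$, are the constant positions with zero expected excess growth.

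### 4.2. A Comparison with Cash and with CRRA Policies

The log certainty equivalent for relative risk aversion $1+\gamma$ is
$$J^{\rm CRRA}(u)=-\gamma^{-1}\ln\mathbb E_0e^{-\gamma(R_T-R_0)}.$$
The welfare loss rate $L$ of DJKX is given by $\ln(1-L)=J^{\rm CRRA}(\hat u)-\sup_uJ^{\rm CRRA}(u)$. Under both criteria, cash has value $rT$.

**Proposition 1.** *Under Assumption A, let $J$ denote either $J_0$ or $J^{\rm CRRA}$.*

*(i) Every $(\mathcal G_t)$-progressive policy with $J(u)\ge rT$ a.s. satisfies*
$$\frac1T\,\mathbb E\int_0^Tu_t^2dt\le\frac{4\,\mathbb E\theta_0^2}{\big(1+\gamma(1-|\rho|^2)\big)^2}.$$

*(ii) In the setting of Theorem 3 with $\tau=T$ and $n\ge1$, there is $c>0$ such that, for all large $\gamma$,*
$$J(\hat u)\le rT+\frac12\mathbb E_0\int_0^T\theta_t^2dt-c\gamma T\quad\text{a.s.}$$
*Consequently $J(\hat u)/T\to-\infty$ and $L\to1$ in probability.*

Part (i) applies to the CRRA policy of Kim and Omberg [14], which therefore vanishes at rate $1/\gamma$, uniformly in the horizon. The log-MV policy behaves differently because the generator in (1) depends on $Z$ only through $\rho Z$. No self takes account of the unhedgeable risk that her position imposes on earlier selves.

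### 4.3. Two Cases and Numerical Results

**One factor.** Let $d\theta_t=\lambda(\bar\theta-\theta_t)dt+\nu\,dB_t^X$. Then
$$G(z)=\frac{z-\kappa}{z+\lambda},\qquad\kappa=-(\lambda+\rho\nu).$$
If $\kappa>\alpha\ge0$, Theorem 3 gives $\beta_\alpha(v)=-2\kappa e^{-\kappa v}$ and
$$u_t^\alpha=2\bar\theta+\frac{2\kappa}{|\rho|\nu}(\theta_t-\bar\theta),$$
with excess growth rate $\kappa/\rho^2$.

The Gaussian calibration of DJKX has $\kappa<0$ and $G(0)\approx0.78$, which is consistent with the small welfare losses they report. Table 2 uses illustrative values with a more volatile and more persistent premium, of the size found in dividend-yield calibrations such as [6].

**Table 2. Mean stock holding as a multiple of the mean Kelly holding**

| $\gamma$ | 10 years | 30 years | infinite horizon |
|---|---|---|---|
| 10 | 0.98 (0.62) | 1.73 (0.98) | 1.79 (1.00) |
| 100 | 0.28 (0.10) | 1.78 (0.21) | 1.97 (0.21) |
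| 1000 | 0.03 (0.01) | 1.22 (0.02) | 2.00 (0.02) |

Parameters: $\lambda=0.175$, $\nu=0.29$, $\rho=-0.96$. Values for CRRA risk aversion $1+\gamma$ are in parentheses. The entries evaluate formulas (28), (29), and (31) of DJKX.

**Two factors.** Let $\psi(v)=6e^{-v}-12e^{-2v}$, so that a quick reversal is followed by a slower continuation. Then
$$G(z)=\frac{(z-1)(z-2)}{(z+1)(z+2)}.$$
At horizon $\tau=c\ln\gamma$, the mean holding tends to zero for $c<1/4$, to twice Kelly for $1/4<c<1/2$, and to zero again for $c>1/2$. Thus the holding need not be monotone in the horizon. In the last regime the investor still times the market, and Proposition 1(ii) applies.

## 5. Extension to Non-Gaussian Markets

We now drop Assumption A and fix $T$. Let $K=1$ and $0<|\rho|<1$, let $(\mathcal G_t)$ be generated by $B^X$ from time zero, and assume $\mathbb E\int_0^T\theta_t^2dt<\infty$. The volatility may be random. Define the stochastic exponentials
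$$\xi=\mathcal E\Big(-\int\theta\,dB\Big),\qquad D=\mathcal E\Big(-\rho\int\theta\,dB^X\Big).$$
We take $\hat u$ from the solution of (1) given by formula (16) of DJKX, which reads
$$Y_t=-\frac1{k^2\rho^2}\ln\mathbb E_t\big[(D_T/D_t)^{k^2}\big].\tag{5}$$

The minimal martingale measure exists when $\mathbb E\xi_T=1$. Some equivalent local martingale measure always exists here, because conditioning on $\mathcal G_T$ shows that $\mathcal E(-\int\theta\,dB^\perp/\sqrt{1-\rho^2})_T$ has mean one.

**Theorem 4.** *In the setting of this section, as $\gamma\uparrow\infty$,*
$$\mathbb E[R_T-R_0]-rT\ \downarrow\ y_\infty:=-\rho^{-2}\ln\mathbb E\xi_T .$$

*(i) If $\mathbb E\xi_T=1$, then $\mathbb E\int_0^T\hat u_t^2dt\to0$.*

*(ii) If $\mathbb E\xi_T<1$, then for every $\gamma$,*
$$\mathbb E\int_0^T\hat u_t^2dt\ge y_\infty^2\Big/\mathbb E\int_0^T\theta_t^2dt>0,$$
*and both $J_0(\hat u)$ and $J^{\rm CRRA}(\hat u)$ tend to $-\infty$.*

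**Corollary 1.** *Let $\sigma_t=e^{X_t}$ and $\theta_t=\delta\sigma_t$, where $dX_t=\lambda(\bar X-X_t)dt+\nu\,dB_t^X$, the constants $\lambda,\nu,\delta$ are positive, and $-1<\rho<0$. Then case (ii) holds for every $T>0$.*

In this model, volatility is lognormal, the risk premium is proportional to variance, and the correlation has the usual negative sign. The fourth rule fails there at every horizon.

## 6. Conclusion

High risk aversion does not by itself make the time-consistent log-MV policy safe. In the Gaussian markets considered here, the limit is determined by the zeros of the return response, and away from the critical horizons the mean holding tends to zero or to twice Kelly. For one partially correlated shock and a fixed horizon, the limit is cash exactly when the minimal martingale measure exists. Both conditions can be checked before an elicited $\gamma$ is used. The transitions at the critical horizons, and the effect of portfolio constraints, are not treated here.

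---

## Supplement

### A. Extension to Multiple Stocks

Consider $N$ stocks with a constant invertible volatility matrix $\sigma$, and put $u=\sigma^\top\pi$. Now $\theta_t\in\mathbb R^N$, and $h$ and $\rho$ are $N\times K$ matrices, with operator norm $|\rho|<1$. The stock shocks are $dB=\rho\,dB^X+(I-\rho\rho^\top)^{1/2}dB^\perp$. Both $\psi=h\rho^\top$ and $G=I+\mathcal L\psi$ are $N\times N$.

**Proposition 2.** *Under Assumption A, Theorem 1 and parts (i) and (iii) of Theorem 3 hold for $N$ stocks. The zeros are those of $\det G$, the function $\Phi$ is the matrix product constructed in B.4, and the kernels $\phi_\tau$ and $\beta_\alpha$ enter the policies transposed. Moreover,*
$$\mathbb Eu_t^\alpha=\big(I-\Phi(0)^\top\big)\bar\theta,$$
*where $\Phi(0)$ is an orthogonal matrix with determinant $\operatorname{sgn}\det G(\alpha)$.*

The mean exposure therefore lies on the sphere that is centered at the mean Kelly exposure and passes through cash.

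### B. Proofs of Theorems and Propositions

#### B.1. Preliminaries

Sections B.1, B.2, and B.4 are written for $N$ stocks. Operators act on matrix-valued functions column by column, and such functions carry the Frobenius norm. Let $\|\cdot\|_1$ be the norm of $L^1(0,\infty)$, let $P_\tau$ be multiplication by the indicator of $(0,\tau)$, and let $Q_\tau=I-P_\tau$.

Let $\mathcal W$ be the set of matrix functions $A=I+\mathcal La$ with $a\in L^1\cap L^2$. It is closed under products. We identify $A$ with the operator $f\mapsto f+a*f$, so that
$$A^*f(t)=f(t)+\int_0^\infty a(v)^*f(t+v)\,dv.$$
Both $A$ and $A^*$ are bounded on $L^1$ and on $L^2$. We have $P_\tau A=P_\tau AP_\tau$, and $A^*$ preserves support in $[0,\tau]$.

We use two classical results.

* **Paley-Wiener** ([11], Chapter 2, Theorem 4.1). If $a\in L^1$ and $\det(I+\mathcal La)\ne0$ on $\operatorname{Re}z\ge0$, then $(I+\mathcal La)^{-1}=I+\mathcal L\ell$ with $\ell\in L^1$.
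* **Krein** [15]. Let $w$ be one plus the Fourier transform of a real, even, integrable function, and suppose $w>0$ on $\mathbb R$. Then $w(\omega)=|F(i\omega)|^2$ for a unique $F$ such that $F-1$ and $1/F-1$ are Laplace transforms of real functions in $L^1(0,\infty)$.

The first-order condition for (2) is
$$\phi_\tau+\varepsilon^{-1}P_\tau GG^*\phi_\tau=P_\tau\psi.\tag{6}$$
Thus $\phi_\tau=\Lambda_\tau\psi$, where
$$\Lambda_\tau=\varepsilon(\varepsilon+P_\tau GG^*P_\tau)^{-1}P_\tau .$$
These operators are nonnegative self-adjoint contractions. They are strongly continuous in $\tau\in[0,\infty]$, because $P_\tau$ is strongly continuous and the resolvents are uniformly bounded.

For real $A=I+\mathcal La\in\mathcal W$ and $k\in[0,1]$, consider the policy
$$u_t=(1-k)\theta_t-k\int_0^\infty a(v)^\top\mathbb E_t[\theta_{t+v}]\,dv.$$
By Minkowski's inequality, $u_t$ is mean-square continuous in $(k,a)\in[0,1]\times L^1$. The stochastic Fubini theorem gives
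$$\theta_t-u_t=kA(0)^\top\bar\theta+k\int_{-\infty}^t(A^*h)(t-s)\,dB_s^X.\tag{7}$$
Consequently,
$$2\,\mathbb E\big[\theta_t^\top u_t-\tfrac12|u_t|^2\big]=|\bar\theta|^2-k^2|A(0)^\top\bar\theta|^2+\|h\|^2-k^2\|A^*h\|^2.\tag{8}$$

#### B.2. Proof of Theorem 1

*Step 1: a triangular factorization.* On $L^2(0,\tau)$ define
$$U_\tau f(t)=f(t)+\int_0^{\tau-t}\phi_{\tau-t}(v)^\top f(t+v)\,dv.$$
Since $\|\phi_{\tau-t}\|\le\|\psi\|$, this is the identity plus a Hilbert-Schmidt Volterra operator, and so it is invertible. We claim that, on $L^2(0,\tau)$,
$$\Lambda_\tau=I-k^2U_\tau^*U_\tau.\tag{9}$$

The operator $P_\tau G$ has an inverse $V_\tau f=f+\ell*f$ on $L^2(0,\tau)$. Here $\ell$ is the locally square-integrable solution of $\ell+\psi*\ell=-\psi$, so $\ell=-V_\tau\psi$ on $(0,\tau)$. Put $M_\tau=I+\varepsilon V_\tau^*V_\tau$. Then $\Lambda_\tau=I-M_\tau^{-1}$, which gives
$$M_\tau\phi_\tau=\varepsilon V_\tau^*V_\tau\psi=-\varepsilon V_\tau^*\ell.\tag{10}$$

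Extend $\ell$ by zero to negative arguments. The operator $M_\tau-(1+\varepsilon)I$ has kernel
$$m_\tau(s,t)=\varepsilon\Big[\ell(s-t)+\ell(t-s)^\top+\int_{s\vee t}^\tau\ell(v-s)^\top\ell(v-t)\,dv\Big].$$
For $s,v>t$ we have $m_\tau(s,v)=m_{\tau-t}(s-t,v-t)$. Hence, for $s>t$, the kernel of $M_\tau U_\tau^*-(1+\varepsilon)I$ is
$$m_\tau(s,t)+(1+\varepsilon)\phi_{\tau-t}(s-t)+\int_t^\tau m_\tau(s,v)\phi_{\tau-t}(v-t)\,dv=\big[\varepsilon V_{\tau-t}^*\ell+M_{\tau-t}\phi_{\tau-t}\big](s-t),$$
which vanishes by (10).

The kernel of $U_\tau-I$ also vanishes for $s>t$. The same is therefore true of $U_\tau M_\tau U_\tau^*-(1+\varepsilon)I$. This Hilbert-Schmidt operator is self-adjoint, so it is zero. Hence $M_\tau^{-1}=k^2U_\tau^*U_\tau$, which proves (9).

*Step 2: the BSDE.* Put $f_t(v)=\mathbb E_t\theta_{t+v}$ and
$$\zeta_t=\theta_t+\int_0^{T-t}\phi_{T-t}(v)^\top f_t(v)\,dv.$$
For $t\le s$ we have $\mathbb E_t\zeta_s=(U_{T-t}f_t)(s-t)$. As martingales in $t$, the processes $\mathbb E_t\theta_s$ and $\mathbb E_t\zeta_s$ have the deterministic integrands $h(s-t)$ and $(U_{T-t}h)(s-t)$. In particular, the conditional variances of $\theta_s$ and $\zeta_s$ are deterministic.

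By Itô's formula, stochastic Fubini, and (9), the martingale $\frac12\mathbb E_t\int_0^T(|\theta_s|^2-k^2|\zeta_s|^2)ds$ has integrand
$$Z_t=\int_0^{T-t}\big[h^\top f_t-k^2(U_{T-t}h)^\top U_{T-t}f_t\big]dv=\int_0^{T-t}(\Lambda_{T-t}h)^\top f_t\,dv .$$
Since $(\Lambda_{T-t}h)\rho^\top=\phi_{T-t}$, we obtain $\theta+\rho Z=\zeta$. Thus (1) holds, and $\hat u=\theta-k\zeta$ is the policy (3). The process $Z$ is Gaussian with bounded mean and variance, so it has the stated exponential moment.

*Step 3: uniqueness.* Let $(Y',Z')$ be another solution in this class. Then
$$d(Y-Y')=(Z-Z')^\top(dB^X+\eta\,dt),\qquad\eta=\tfrac{k^2}2\rho^\top(2\theta+\rho Z+\rho Z').$$
By Jensen's inequality, $\mathbb E\exp(6\int|\eta|^2dt)<\infty$ over every interval of some fixed small length. On such an interval, $\mathcal E(-\int\eta^\top dB^X)$ is a square-integrable martingale. Also $\sup_t|Y_t-Y_t'|\in L^2$ by (1). The product of these two processes is a local martingale with integrable supremum, hence a martingale. Working backward from $T$ gives $Y=Y'$, and then $Z=Z'$.

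*Step 4: equilibrium.* We follow the verification argument of DJKX. Under $\hat u$,
$$R_T-\mathbb E_tR_T=\int_t^T(\hat u^\top dB+Z^\top dB^X).$$
The perturbation changes $R_T$ by an amount known at time $t+\Delta$, namely a time integral plus $\int_t^{t+\Delta}(v-\hat u)^\top dB$. Expanding the variance gives
$$J_t(\hat u)-J_t(u^{\Delta,v})=\mathbb E_t\int_t^{t+\Delta}\big[q_s(\hat u_s)-q_s(v)\big]ds+e_\Delta,$$
where $q_s(v)=\theta_s^\top v-\frac12|v|^2-\frac\gamma2|v+\rho Z_s|^2$, and $e_\Delta$ collects the variance and covariance terms that involve the time integral.

The function $q_s$ is maximized at $\hat u_s$. For $\Delta\le1$, the Cauchy-Schwarz inequality gives
$$\frac{|e_\Delta|}\Delta\le C\int_t^{t+\Delta}(s-t)^{-1/2}\,\mathbb E_t\big[1+|\theta_s|^4+|Z_s|^4\big]ds .$$
The integral over $[t,T]$ has finite mean, so the right side tends to zero a.s. $\square$

#### B.3. Proof of Theorem 2

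Here $N=1$, and constants may depend on $\gamma$. Krein's theorem provides $F$. On the imaginary axis, $\bar F-1/F=(|F|^2-1)/F$ is square integrable. The kernels of $\bar F-1$ and $1/F-1$ are supported on opposite half-lines, so each is square integrable. Thus $F$, $1/F$, and $A:=G/F$ belong to $\mathcal W$.

Plancherel's theorem gives $\varepsilon+G^*G=(1+\varepsilon)F^*F$. Therefore
$$\Lambda_\infty=I-G(\varepsilon+G^*G)^{-1}G^*=I-k^2AA^*,\tag{11}$$
and this operator is bounded on $L^1$.

On the imaginary axis,
$$\bar G(A-1)=(1+\varepsilon)(\bar F-1)-(\bar G-1)+\varepsilon(1-1/F).$$
Only the last term has its kernel on the positive half-line, so $\mathcal L(G^*\phi_\infty)=\varepsilon(1-1/F)$. It follows that $\phi_\infty+\varepsilon^{-1}GG^*\phi_\infty=\psi$, that is, $\phi_\infty=\Lambda_\infty\psi$.

(i) Put $d=\phi_\tau-\phi_\infty\in L^1\cap L^2$. Strong continuity of $\Lambda_\tau$ gives $\|d\|\to0$. By (6), the function $w=d+\varepsilon^{-1}GG^*d$ vanishes on $(0,\tau)$, and $d=\Lambda_\infty w$.

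The kernel of $GG^*-I$ is bounded in modulus by $g(|s-t|)$, where
$$g(x)=|\psi(x)|+\int_0^\infty|\psi(v)\psi(v+x)|\,dv$$
is integrable. Splitting $d=P_\tau d-Q_\tau\phi_\infty$, we obtain, for every $b>0$,
$$\begin{aligned}\|d\|_1\le C\|Q_\tau w\|_1&\le C\|Q_\tau\phi_\infty\|_1+C\int_0^\tau|d(s)|\int_{\tau-s}^\infty g(x)\,dx\,ds\\&\le C\|Q_\tau\phi_\infty\|_1+C\|d\|_1\int_b^\infty g(x)\,dx+C\sqrt b\,\|d\|.\end{aligned}$$
The constants depend on neither $b$ nor $\tau$. Choose $b$ so that the middle term is at most $\|d\|_1/2$. Then $\|d\|_1\to0$, and (i) follows from B.1.

(ii) The function $F$ is real, continuous, and nonzero on $[0,\infty)$, and it tends to one at infinity. Hence $F(0)=k\sqrt{G(0)^2+\varepsilon}$. Taking expectations in (7) gives (4).

(iii) By (i), (8), (11), and Cesàro averaging,
$$2a(\gamma)=\frac{\varepsilon\,\bar\theta^2}{\varepsilon+G(0)^2}+\big\langle h,\varepsilon(\varepsilon+GG^*)^{-1}h\big\rangle .$$
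Both terms are nondecreasing in $\varepsilon$, and $\varepsilon$ decreases in $\gamma$.

Step 1 of B.4, which does not use the present theorem, gives an orthogonal projection $\Pi$ onto a subspace of $\ker G^*$. Since $\Lambda_\infty$ is nonnegative and is the identity on $\ker G^*$, we have $2a(\gamma)\ge\|\Pi h\|^2$. Apply (13), and let $\alpha\downarrow0$ through values that are not real parts of zeros. $\square$

#### B.4. Proofs of Theorem 3 and Proposition 2

Constants in this section depend on neither $\gamma$ nor $\tau$. Suppose first that $\alpha<\infty$. Then $\tau\to\infty$ and, since $\varepsilon\sim2/\gamma$,
$$\sqrt\varepsilon=e^{-(\alpha+o(1))\tau}.\tag{12}$$

*Step 1: removing the zeros.* The function $\det G$ is continuous on the closed right half-plane and analytic inside it, and it tends to one at infinity. It has no zero on the line $\operatorname{Re}z=\alpha$, so it has finitely many zeros to the right of that line.

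Choose a unit vector $w_1$ with $w_1^*G(z_1)=0$, and set
$$b_1(z)=I-\frac{2\operatorname{Re}z_1}{z+\bar z_1}w_1w_1^*,\qquad\text{so that}\qquad b_1^{-1}G=G+\frac{2\operatorname{Re}z_1}{z-z_1}w_1w_1^*G.$$
The function $w_1^*G(z)/(z-z_1)$ is the Laplace transform of $-\int_0^\infty e^{-z_1v}w_1^*\psi(\cdot+v)\,dv$, which lies in $L^1\cap L^2$. Hence $b_1^{-1}G\in\mathcal W$. Also $\det b_1=(z-z_1)/(z+\bar z_1)$. Repeating this construction gives
$$G=\Phi H,\qquad\Phi=b_1\cdots b_n=I+\mathcal L\beta_\alpha,$$
where $H\in\mathcal W$ and $\det H\ne0$ on $\operatorname{Re}z\ge\alpha$.

Each $b_j$ is unitary on the imaginary axis, so it acts isometrically on $L^2$. Its range is $\{f:w_j^*\mathcal Lf(z_j)=0\}$, so $\ker b_j^*$ is spanned by $e^{-\bar z_jt}w_j$. Therefore $\Pi=I-\Phi\Phi^*$ is the orthogonal projection onto the $n$-dimensional space
$$\mathcal K=\ker\Phi^*=\bigoplus_{j=1}^nb_1\cdots b_{j-1}\ker b_j^*\ \subset\ \ker G^*,$$
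where the sum is orthogonal. The elements of $\mathcal K$ are exponential polynomials with exponents $-\bar z_j$. Thus, for some $\delta>0$,
$$|f(t)|\le Ce^{-(\alpha+\delta)t}\|f\|\qquad\text{for all }f\in\mathcal K.$$

The identity $\Phi-I=\sum_jb_1\cdots b_{j-1}(b_j-I)$ shows that the columns of $\beta_\alpha$ lie in $\mathcal K$, and that $\|\beta_\alpha\|^2=2\sum_j\operatorname{Re}z_j$. The identity $G-I=(\Phi-I)+\Phi(H-I)$ then gives $\Pi\psi=\beta_\alpha$. Since $\psi=h\rho^\top$,
$$|\rho|^2\|\Pi h\|^2\ge\|\Pi\psi\|^2=2\sum_{j=1}^n\operatorname{Re}z_j,\tag{13}$$
with equality when $K=1$.

*Step 2: the component in $\mathcal K$.* Write $\phi=\phi_\tau$. Taking the inner product of (6) with $\phi$ gives
$$\|\phi\|\le\|\psi\|,\qquad\|G^*\phi\|\le\sqrt\varepsilon\,\|\psi\|.\tag{14}$$
If the columns of $f$ lie in $\mathcal K$, then $G^*P_\tau f=-G^*Q_\tau f$. Testing (6) against $P_\tau f$ therefore gives
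$$\langle\phi-\psi,f\rangle=\varepsilon^{-1}\langle G^*\phi,G^*Q_\tau f\rangle-\langle\psi,Q_\tau f\rangle .$$
By (12) and (14),
$$\|\Pi\phi-\beta_\alpha\|\le C\varepsilon^{-1/2}e^{-(\alpha+\delta)\tau}\to0 .$$
The convergence also holds in $L^1$, because $\mathcal K$ is finite-dimensional.

*Step 3: the remainder.* Since $\phi-\Pi\phi=\Phi\Phi^*\phi$, it suffices to show that $\|\Phi^*\phi\|_1\to0$. The function $\Phi^*\phi$ is supported in $[0,\tau]$ and satisfies $H^*\Phi^*\phi=G^*\phi$.

Suppose $\alpha>0$. Decrease $\delta$ so that $\delta<\alpha$ and $\det H\neq0$ on $\operatorname{Re}z\ge\alpha-\delta$. Apply the Paley-Wiener theorem to the kernel of $H$ multiplied by $e^{-(\alpha-\delta)t}$. It shows that the inverse of $P_\tau H$ on $L^2(0,\tau)$ has norm at most $Ce^{(\alpha-\delta)\tau}$. The same bound holds for the adjoint. By (12) and (14),
$$\|\Phi^*\phi\|_1\le\sqrt\tau\,\|\Phi^*\phi\|\le C\sqrt{\tau\varepsilon}\,e^{(\alpha-\delta)\tau}\to0 .$$

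Suppose $\alpha=0$. The horizon may now be arbitrarily large relative to $\gamma$, so we need an estimate without the factor $\sqrt\tau$. By the Paley-Wiener theorem, $H^{-1}$ and its adjoint are bounded on $L^1$. Put $x=P_\tau HG^*\phi$. Then $G^*\phi=P_\tau H^{-1}x$, and so
$$\|\Phi^*\phi\|_1\le C\|x\|_1,\qquad\|x\|\le C\sqrt\varepsilon .$$
Equation (6) gives $P_\tau\Phi x=\varepsilon P_\tau(\psi-\phi)$. The exponential decay of $\beta_0$ gives
$$\|Q_\tau\Phi x\|_1\le C\int_0^\tau e^{-\delta(\tau-t)}|x(t)|\,dt\le C\|x\|.$$
Since $x=\Phi^*\Phi x$, we conclude that
$$\|\Phi^*\phi\|_1\le C\varepsilon(1+\|\phi\|_1)+C\sqrt\varepsilon .$$
By Step 2, $\|\phi\|_1\le C+C\|\Phi^*\phi\|_1$. For small $\varepsilon$ the resulting term on the right can be absorbed, which yields $\|\Phi^*\phi\|_1\le C\sqrt\varepsilon$.

Finally, suppose $\alpha=\infty$, so that $\tau=o(\ln\gamma)$ and $\Phi=I$. Choose $c>0$ larger than the real part of every zero. The weighted Paley-Wiener bound for $G$, together with (14), gives $\|\phi\|_1\le C\sqrt{\tau\varepsilon}\,e^{c\tau}\to0$.

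*Step 4: conclusion.* In all cases $\phi_\tau\to\beta_\alpha$ in $L^1$, and in particular $\beta_\alpha$ is real. Since $k\to1$, B.1 gives the convergence in (i).

The matrix $\Phi(0)$ is real and unitary, hence orthogonal. Nonreal zeros come in conjugate pairs, so
$$\det\Phi(0)=\prod_j(-z_j/\bar z_j)=(-1)^n .$$
The real function $\det G$ on $[\alpha,\infty)$ tends to one, and the number of its zeros there has the parity of $n$. Hence $\operatorname{sgn}\det G(\alpha)=(-1)^n$. Taking expectations in (7), with $k=1$ and $A=\Phi$, proves (ii) and the formula in Proposition 2.

By (8), the expected excess growth rate of $u^\alpha$ is
$$\tfrac12\big(\|h\|^2-\|\Phi^*h\|^2\big)=\tfrac12\|\Pi h\|^2.$$
Now (13) proves (iii), and it shows that $u^\alpha\ne0$ when $n\ge1$. If $n=0$, then $\beta_\alpha=0$. $\square$

#### B.5. Proof of Proposition 1

Let $u$ be $(\mathcal G_t)$-progressive. Given $\mathcal G_T$, the log return is normal with variance $(1-|\rho|^2)\int_0^Tu_t^2dt$. Apply the law of total variance to $J_0$. For $J^{\rm CRRA}$, use the normal moment generating function and then Jensen's inequality. In both cases,
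$$J(u)\le rT+\mathbb E_0\int_0^T\Big[\theta_tu_t-\frac{1+\gamma(1-|\rho|^2)}2u_t^2\Big]dt.\tag{15}$$
This inequality does not use Assumption A. Taking expectations and applying the Cauchy-Schwarz inequality proves (i).

For (ii), put $A_\tau=1+\mathcal L\phi_\tau$. By (7),
$$\mathbb E_0\hat u_t^2\ge\operatorname{Var}_0(\hat u_t)=\big\|P_t(h-kA_{T-t}^*h)\big\|^2 .$$
Choose $x_0\in(0,1)$ so that no zero has real part in $[\alpha,\alpha/(1-x_0)]$. For $t=xT$ with $0<x<x_0$, B.4 shows that the right side tends to $\|h-\Phi^*h\|^2$. This limit is positive, because (13) gives $\|\Phi^*h\|<\|h\|$.

By Fatou's lemma, $\mathbb E_0\int_0^T\hat u_t^2dt\ge c'T$ for some $c'>0$ and all large $\gamma$. Insert this bound in (15) and use $\theta u-u^2/2\le\theta^2/2$. The last assertions follow because $T^{-1}\mathbb E_0\int_0^T\theta_t^2dt$ has constant mean and $\ln(1-L)\le J^{\rm CRRA}(\hat u)-rT$. $\square$

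#### B.6. Proofs of Theorem 4 and Corollary 1

In this section $\|\cdot\|$ is the norm of $L^2(dt\otimes d\mathbb P)$, and $p=k^2$. Conditioning on $\mathcal G_T$ gives $\mathbb E\xi_T=\mathbb ED_T$.

Represent the positive martingale $M_t=\mathbb E_tD_T^p$ as $dM=-p\rho\zeta M\,dB^X$. Itô's formula shows that (5) solves (1) with $\theta+\rho Z=\zeta$, so $\hat u=\theta-k\zeta$. Jensen's inequality and the supermartingale property of $D$ give
$$0\le Y_t\le\tfrac12\mathbb E_t\int_t^T\theta_s^2ds .$$
Thus $Y$ is of class (D), and localization in (1) yields
$$Y_0=\tfrac12\|\theta\|^2-\tfrac12\|k\zeta\|^2=\mathbb E\int_0^T\big(\theta_t\hat u_t-\tfrac12\hat u_t^2\big)dt=\mathbb E[R_T-R_0]-rT.\tag{16}$$
As $p\uparrow1$, we have $(\mathbb ED_T^p)^{1/p}\uparrow\mathbb ED_T$ by Lyapunov's inequality and dominated convergence. Hence $Y_0\downarrow y_\infty$.

(i) Here $D$ is a martingale, and $D_T^p\to D_T$ in $L^1$. Therefore $M\to D$ uniformly in probability. Both martingales are continuous, so
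$$\langle M-D\rangle_T=\rho^2\int_0^T(p\zeta_tM_t-\theta_tD_t)^2dt\to0\quad\text{in probability.}$$
Since $\inf_tD_t>0$ a.s., $k\zeta\to\theta$ in measure. By (16), also $\|k\zeta\|\to\|\theta\|$. These two facts imply $\|\hat u\|=\|\theta-k\zeta\|\to0$.

(ii) By (16), $y_\infty\le Y_0\le\|\theta\|\,\|\hat u\|$, which is the stated bound. Inequality (15) then shows that both values tend to $-\infty$.

For the corollary, note first that $\mathbb E\int_0^T\theta_t^2dt<\infty$, because $X$ is Gaussian. Suppose that $\mathbb ED_T=1$. Under the probability $D_T\cdot\mathbb P$, the process $\tilde B=B^X+\rho\int\theta\,dt$ is a Brownian motion, and
$$dX_t=b(X_t)\,dt+\nu\,d\tilde B_t,\qquad b(x)=\lambda(\bar X-x)+|\rho|\nu\delta e^x\ge ce^x-C$$
for some $c,C>0$. The process $V_t=X_t-\nu\tilde B_t+Ct$ is differentiable, with $V_t'\ge ce^{V_t+\nu\tilde B_t-Ct}$. Integrating the derivative of $e^{-V_t}$ gives
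$$e^{-X_0}\ge c\int_0^Te^{\nu\tilde B_t-Ct}dt\quad\text{a.s.}$$
The right side exceeds any given constant with positive probability. This contradiction proves $\mathbb ED_T<1$. $\square$
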